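# Dimensional Collapse in Federated Regression Follows a Three-Tenths Law: An Unconstrained Feature Model Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated regression, the targets of one client may occupy only a small part of the output space. We ask how much of that space the shared head can still represent after many rounds of averaging. We use the unconstrained feature model and the closest-head selection rule of Ma and Obuchi, whose analysis requires every client to use all $C$ output directions. We first remove this requirement: from any full-rank initialization, the head converges, and its Gram matrix converges to a Bures–Wasserstein barycenter. We then determine the rank of the limit when each of $M$ clients has isotropic targets in a random $k$-dimensional subspace. For every $k$, and throughout the range $C^{1+\varepsilon}\le Mk\ll C^3/k^2$, it is

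$$
(c_\star+o(1))\,C^{1/10}\big[Mk(k+1)^2\big]^{3/10},\qquad c_\star=\frac{2}{3\pi}\Big(\frac{15\pi}{8}\Big)^{3/5}\approx0.615 .
$$

We also identify the limit as a soft-thresholded version of the pooled target covariance. Although this covariance is asymptotically isotropic, the limiting head can explain only a vanishing fraction of the training variance, whatever features the clients supply. This failure occurs with exact local optimization, optimal alignment and arbitrarily wide features.

## 1 Introduction

Federated averaging builds a shared model by repeatedly averaging models trained on separate clients (McMahan et al., 2017). One hopes that the average collects what the clients know: if each client learns a few output directions, and these directions together cover the output space, the shared model should represent all of them. Experiments with heterogeneous clients instead show representations that concentrate in few dimensions (Shi et al., 2023). It is difficult to tell from experiments whether better local optimization or better alignment would remove this *dimensional collapse*.

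Ma and Obuchi (2026) introduced a model in which both are ideal. Their clients have unconstrained private features, share a linear head, and return the optimal head closest to the broadcast one. They proved that the Gram matrix of the shared head converges to the Bures–Wasserstein (BW) barycenter of the clients' optimal Gram matrices. Their theorem assumes that all these matrices are positive definite. No direction can then be lost, and they list the rank-deficient case as a limitation.

We study this case. The head still converges and the limit is still a barycenter, but it can be singular even though every iterate has full rank. Our main result gives its rank, with the leading constant, for clients with random target subspaces. The result covers any client rank $k$. It extends from the regime in which the clients cover the output space $C^\varepsilon$ times to the regime in which almost all directions survive.

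The rank grows only as $M^{3/10}$. About $C/k$ clients suffice to span the output space, but retaining a constant fraction of it takes order $(C/k)^3$ clients. The surviving directions are selected by the sampling fluctuations of the pooled covariance. Since a regression head can only produce predictions in its range, the same law limits the training fit.

## 2 Related work

**Federated feature learning.** Andriopoulos et al. (2024) characterized the optima of the unconstrained feature model (UFM) for regression. The federated model and selection rule used here are those of Ma and Obuchi (2026). Shi et al. (2023) connect dimensional collapse to local training dynamics. Wu et al. (2026) analyze rank collapse in federated low-rank adaptation, assuming fixed singular directions that receive unequal client coverage. In our model, all directions receive asymptotically equal coverage.

**Matrix barycenters.** The Gram dynamics are the iteration of Álvarez-Esteban et al. (2016). For positive-definite inputs, variants of it have dimension-free rates (Altschuler et al., 2021; Afham, 2026). Maunu et al. (2023) use rank-one inputs to recover a planted low-rank matrix and prove local convergence. Our inputs contain no planted structure.

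**Ranks of random semidefinite programs.** The barycenter problem is a semidefinite program with $k\times k$ diagonal block constraints, of the type studied by Bandeira et al. (2016). The bound of Pataki (1998) gives a solution of rank $O(k\sqrt M)$, which is uninformative once $M\ge(C/k)^2$.

The closest result is that of Esfandiari and Hajiaghayi (2027). They determine the optimal rank for scalar diagonal constraints and invariant costs with a regular spectral edge, proving the $n^{2/5}$ law predicted by Hastings (2000). Our proof shares their outline: a spectral allocation, matching certificates, a triangular coupling to a Gaussian matrix, and a preconditioned count of dual null directions. Their theorem does not apply here, because our blocks can grow and our cost matrix has a vanishing fraction of nonzero eigenvalues. We obtain estimates uniform in the block size through Gaussian isoperimetry, and we bound the dual variables by deleting one direction from one client.

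## 3 Formulation

**The federated UFM.** Client $m$ has targets $Y_m\in\mathbb R^{C\times N_m}$ with covariance $\Sigma_m$. It minimizes

$$
\frac1{2N_m}\|WH_m+b\mathbf 1^\top-Y_m\|_F^2+\frac{\lambda_H}{2N_m}\|H_m\|_F^2+\frac{\lambda_W}2\|W\|_F^2
$$

over the head $W\in\mathbb R^{C\times P}$, the bias $b$ and free features $H_m$, where $P\ge C$ and $\lambda_H,\lambda_W>0$. Eliminating $b$ and $H_m$ leaves the following convex function of $G=WW^\top$ (Ma and Obuchi, 2026):

$$
\frac{\lambda_H}2\operatorname{tr}\big[\Sigma_m(G+\lambda_HI)^{-1}\big]+\frac{\lambda_W}2\operatorname{tr}G .
$$

Its minimizer is $G_m=(\sqrt{\lambda_H/\lambda_W}\,\Sigma_m^{1/2}-\lambda_HI)_+$, where $(\cdot)_+$ denotes the spectral positive part.

**The selection rule.** With weights $p_m>0$ summing to one, a communication round is

$$
W_{t+1}=\sum_mp_m\Pi_m(W_t),\qquad \Pi_m(W)=\operatorname*{arg\,min}_{U:\,UU^\top=G_m}\|U-W\|_F . \tag{1}
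$$

A BW barycenter is a minimizer over $G\succeq0$ of $\sum_mp_md_{\rm BW}^2(G,G_m)$, where

$$
d_{\rm BW}^2(G,G_m)=\operatorname{tr}G+\operatorname{tr}G_m-2\operatorname{tr}(G_m^{1/2}GG_m^{1/2})^{1/2}.
$$

**Random target subspaces.** In the *random-subspace model*, the clients have equal sample sizes, weights $p_m=1/M$, centered targets and covariances $\Sigma_m=P_m$. The $P_m$ are independent, uniformly random orthogonal projections of rank $k$. We assume $\lambda_H\lambda_W<1$, so that each $G_m$ is the same positive multiple of $P_m$. We write

$$
n=Mk,\qquad \bar P=\frac Cn\sum_mP_m,\qquad \gamma=\frac{Mk(k+1)^2}{16C^3}.
$$

Thus $\bar P$ is the pooled covariance, normalized to have mean $I$.

## 4 Theoretical analysis

### 4.1 Convergence with rank-deficient clients

Write $G_m=A_mA_m^\top$ with $A_m$ of full column rank, and define

$$
S(G)=\sum_mp_mA_m(A_m^\top GA_m)^{-1/2}A_m^\top .
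$$

**Theorem 1 (Convergence to a barycenter).** *Let $G_1,\dots,G_M\succeq0$ satisfy $\sum_mG_m\succ0$, and let $W_0$ have full row rank. Then (1) is well defined, every $W_t$ has full row rank, and $W_t$ converges to a head $W_\infty$. Its Gram matrix $G_\infty$ is a BW barycenter and satisfies*

$$
A_m^\top G_\infty A_m\succ0\ \text{ for all }m,\qquad S(G_\infty)\preceq I,\qquad S(G_\infty)G_\infty=G_\infty. \tag{2}
$$

*Proof sketch.* The update is $W_{t+1}=S(W_tW_t^\top)W_t$, a descent step for a semialgebraic function, so it converges. Because the iterates have full row rank, an eigenvalue of the limiting multiplier above one would make them unbounded. Appendix A gives the details. ∎

### 4.2 The rank of the limit

Let $\mu_{\rm sc}$ be the semicircle law, with density $\sqrt{4-x^2}/(2\pi)$ on $[-2,2]$. For $0<\gamma\le1$, define $\tau\in[-2,2)$ and $\rho(\gamma)$ by

$$
\int(x-\tau)_+\,d\mu_{\rm sc}(x)=2\sqrt\gamma,\qquad \rho(\gamma)=\mu_{\rm sc}([\tau,2]). \tag{3}
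$$

The function $\rho$ increases from $0$ to $\rho(1)=1$.

**Theorem 2 (The three-tenths law).** *Fix $\varepsilon>0$. In the random-subspace model, let $C\to\infty$, with $k$ and $M$ varying arbitrarily subject to*

$$
C^{1+\varepsilon}\le Mk\le\frac{16C^3}{(k+1)^2}.
$$

*With probability tending to one, the following hold simultaneously for all widths $P\ge C$ and all initial heads of full row rank.*

*(i) The limit has rank $(1+o(1))\,C\rho(\gamma)$. In particular, if $\gamma\to0$, then*

$$
\operatorname{rank}W_\infty=(c_\star+o(1))\,C^{1/10}\big[Mk(k+1)^2\big]^{3/10}.
$$

*(ii) Choose $\vartheta$ so that $\operatorname{tr}(\bar P-\vartheta I)_+=(k+1)/2$. Then, in nuclear norm,*

$$
\Big\|\frac{G_\infty}{\operatorname{tr}G_\infty}-\frac2{k+1}(\bar P-\vartheta I)_+\Big\|_*=o(1).
$$

*Proof sketch.* Consider a Gram matrix spread over the top $r$ eigenvectors of $\bar P$. Relative to the top eigenvalue, it loses order $\sqrt{C/n}\,(r/C)^{2/3}$ in the linear part of the barycenter objective. Its compressions to the client subspaces also fluctuate, and concavity of the square root turns these fluctuations into a loss of order $k/r$. Balancing the two losses suggests the exponents.

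We construct primal and dual solutions whose gap is $o(k/r)$. Every near-optimal Gram matrix is then close to the matrix in (ii), which bounds the rank from below. Closeness does not exclude many additional small eigenvalues, so for the upper bound we count the null directions of the optimal dual matrix. Appendices B–D give the complete proof. ∎

### 4.3 The gap to centralized training

Define the largest fraction of the training variance that a head can explain:

$$
R^2(W)=1-\min_{b,\{H_m\}}\frac{\sum_m\|WH_m+b\mathbf 1^\top-Y_m\|_F^2}{\sum_m\|Y_m\|_F^2}.
$$

**Corollary 1 (Training fit).** *Under the assumptions of Theorem 2, with probability tending to one,*

$$
R^2(W_\infty)=(1+o(1))\rho(\gamma).
$$

*If $\lambda_H\lambda_W\le k/(2C)$, every optimal head of centralized training has $R^2=1$.*

*Proof.* The best predictions are the projections of the targets onto the range of $W$. If $J$ is this projection, then $R^2(W)=\operatorname{tr}(J\bar P)/C$. Appendix B.3 shows that $\|\bar P-I\|=o(1)$, so $R^2(W)=(1+o(1))\operatorname{rank}(W)/C$. The pooled covariance $(k/C)\bar P$ has all eigenvalues above $\lambda_H\lambda_W$ under the stated condition, so its optimal Gram matrix is positive definite. ∎

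The average of the clients' Gram matrices is proportional to $\bar P$ and is well conditioned. The lost directions are therefore due to averaging the heads themselves, the third term in the gap decomposition of Ma and Obuchi (2026).

## 5 Discussion

**Limitations.** The analysis assumes exact local optimization and the selection rule. Theorem 2 also uses isotropic targets in uniformly random subspaces. It does not cover $Mk=O(C)$, and it does not bound the number of rounds needed to approach the limit.

**Perspectives.** The moment correction of Ma and Obuchi (2026) replaces each $\Sigma_m$ by the pooled covariance in the profiled objective. This identity does not require $\Sigma_m$ to be invertible. Under the condition of Corollary 1, their correction therefore restores all $C$ directions.

**Conclusion.** With low-dimensional clients, ideal federated averaging converges to a barycenter of much lower rank than the pooled data. In the random-subspace model, both this rank and the attainable training fit grow as the three-tenths power of the number of clients.

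## Appendix A. From rank-deficient optima to the BW limit

This appendix proves Theorem 1. Deducing optimality from convergence and a nondegenerate initialization follows an idea of Chizat and Bach (2018).

### A.1 Convergence of the head

The factors of $G_m$ are the matrices $A_mO$ with $OO^\top=I$. The factor closest to $W$ maximizes $\langle O,A_m^\top W\rangle$. If $W$ has full row rank, the unique maximizer is the polar factor of $A_m^\top W$. Hence $W_{t+1}=S_tW_t$ with $S_t=S(W_tW_t^\top)\succ0$, and full row rank is preserved. The iterates are bounded, so $S_t\succeq cI$ for a fixed $c>0$.

Let $\varphi(W)=\sum_mp_m\min_{UU^\top=G_m}\|W-U\|_F^2$. This function is continuous, semialgebraic, and smooth near every iterate. Moreover,

$$
\nabla\varphi(W_t)=2(W_t-W_{t+1}),\qquad \varphi(W_t)-\varphi(W_{t+1})\ge\|W_{t+1}-W_t\|_F^2 .
$$

Let $\bar W$ be a cluster point and put $e_t=\varphi(W_t)-\varphi(\bar W)\downarrow0$. The Łojasiewicz inequality for continuous semialgebraic functions (Bolte et al., 2007, Theorem 3.1) gives $a\in[0,1)$ and $c'$ such that $e_t^a\le c'\|\nabla\varphi(W_t)\|_F$ whenever $W_t$ is near $\bar W$ and $e_t>0$. By concavity,

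$$
\|W_{t+1}-W_t\|_F\le\frac{2c'}{1-a}\big(e_t^{1-a}-e_{t+1}^{1-a}\big).
$$

Once an iterate is sufficiently near $\bar W$, summing this inequality keeps all later iterates nearby and bounds their total path length. Thus $W_t$ converges.

### A.2 Optimality of the limit

If some $A_m^\top G_\infty A_m$ were singular, then $\|S_t\|\to\infty$. Since $S_t\succeq cI$, we would have $\det S_t\to\infty$ and hence $\det(W_tW_t^\top)\to\infty$, a contradiction. Therefore $S_t\to S_\infty=S(G_\infty)$ and $S_\infty W_\infty=W_\infty$.

Suppose that $S_\infty$ has eigenvalues above one, and let the smallest of them be $1+3a$. Let $x_+$ denote the component of $x$ in their eigenspaces. For large $t$ we have $\|S_t-S_\infty\|\le a$. If $|x-x_+|\le|x_+|$, then $y=S_tx$ satisfies

$$
|y_+|\ge(1+3a-\sqrt2a)|x_+|,\qquad |y-y_+|\le(1+\sqrt2a)|x_+|.
$$

This cone is therefore invariant, and its nonzero vectors grow geometrically. Since $W_t$ is surjective, some $W_tv$ is such a vector, contradicting boundedness. This proves (2).

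Finally, put $\Theta_m=(A_m^\top G_\infty A_m)^{-1/2}$. For every $G\succeq0$,

$$
2\operatorname{tr}(A_m^\top GA_m)^{1/2}\le\operatorname{tr}(\Theta_mA_m^\top GA_m)+\operatorname{tr}\Theta_m^{-1},
$$

with equality at $G_\infty$. The barycenter objective at $G$ thus exceeds its value at $G_\infty$ by at least $\langle I-S_\infty,G\rangle\ge0$. ∎

## Appendix B. The barycenter problem in spectral coordinates

Appendices B–D prove Theorem 2. By scaling, we may take $G_m=P_m$.

### B.1 Conventions and concentration inequalities

The symbol $\lesssim$ hides a constant, while $\lessapprox$ and $\widetilde O$ also hide a fixed power of $\log C$. The norm $\|\cdot\|$ is the operator norm, which is also used for matrix error terms. Random estimates hold with probability $1-o(1)$. Set

$$
L=n/C,\qquad \delta=L^{-1/4},\qquad\eta=\delta^{1/2},\qquad w=2-\tau,\qquad r=C\rho(\gamma).
$$

Since $\delta\le C^{-\varepsilon/4}$, every positive power of $\delta$ absorbs logarithms. We use four standard facts, in which $\Gamma$ is an $s\times C$ standard Gaussian matrix.

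- **(F1) Gaussian isoperimetry.** If a set contains $\Gamma$ with probability at least $1/2$, the Frobenius distance from $\Gamma$ to it exceeds $x$ with probability at most $e^{-x^2/2}$.
- **(F2) Quadratic forms.** For symmetric $N$, the Hanson–Wright inequality and a net of the sphere give, with probability at least $1-2e^{-x}$,
$$\|\Gamma N\Gamma^\top-(\operatorname{tr}N)I\|\lesssim\sqrt{s+x}\,\|N\|_F+(s+x)\|N\|.$$
- **(F3) Sample covariances** (Koltchinskii and Lounici, 2017). For $Q\succeq0$,
$$\mathbb E\|Q^{1/2}(\Gamma^\top\Gamma-sI)Q^{1/2}\|\lesssim\sqrt{s\|Q\|\operatorname{tr}Q}+\operatorname{tr}Q.$$
- **(F4) Matrix Bernstein** (Tropp, 2012). If independent symmetric $C\times C$ matrices satisfy $\|\Xi_m\|\le b$ and $\|\sum_m\mathbb E\Xi_m^2\|\le v$, then $\|\sum_m(\Xi_m-\mathbb E\Xi_m)\|\lessapprox b+\sqrt v$.

We apply (F4) after setting a summand to zero when (F2) fails for it with $x=\log^2C$. Our summands have polynomially bounded second moments, so this changes their means by less than any power of $1/C$.

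### B.2 Change of variables and duality

Let $\Omega_m\in\mathbb R^{k\times C}$ be independent standard Gaussian matrices. We realize the projections as

$$
P_m=B_m^\top B_m/C,\qquad B_m=D_m\Omega_m,\qquad D_m=(\Omega_m\Omega_m^\top/C)^{-1/2}.
$$

Stack the $\Omega_m$ into $\Omega\in\mathbb R^{n\times C}$. Write its singular value decomposition as $\Omega=V\Lambda U^\top$, with $V^\top V=nI$ and $\Lambda=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_C)$. The frame $V/\sqrt n$ can be taken Haar distributed and independent of $\Lambda$. Let $V_m$ be its $m$th block of $k$ rows.

If $WW^\top=(C/k^2)G$, then $G$ is a barycenter exactly when $W$ maximizes

$$
\Phi(W)=\frac2n\sum_m\|B_mW\|_*-\|W\|_F^2 .
$$

Define

$$
X=\sigma_1^{-4}\Lambda U^\top WW^\top U\Lambda,\qquad X_m=V_mXV_m^\top,\qquad g=\sigma_1^2\Lambda^{-2}-I .
$$

The matrix $g$ is diagonal, with entries $0=g_1\le\dots\le g_C$. We have $\Phi(W)=\sigma_1^2\mathcal F(X)$, where

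$$
\mathcal F(X)=\frac2n\sum_m\operatorname{tr}(D_mX_mD_m)^{1/2}-\langle I+g,X\rangle .
$$

A *block matrix* will mean a symmetric block-diagonal $n\times n$ matrix $E$ with $k\times k$ blocks $E_m$. Put $\mathcal A(E)=V^\top EV/n$, so that $\mathcal A(I)=I$. For a block matrix $\Theta\succ0$, define

$$
Z(\Theta)=I+g-\mathcal A(\Theta),\qquad \mathcal D(\Theta)=\frac1n\sum_m\operatorname{tr}(\Theta_m^{-1}D_m^2).
$$

Then

$$
\mathcal D(\Theta)-\mathcal F(X)=\langle Z(\Theta),X\rangle+\frac1n\sum_m\beta_m(X,\Theta), \tag{4}
$$

where

$$
\begin{aligned}
\beta_m(X,\Theta)&=\operatorname{tr}(\Theta_mX_m)+\operatorname{tr}(\Theta_m^{-1}D_m^2)-2\operatorname{tr}(D_mX_mD_m)^{1/2}\\
&=\min_{O\in\mathrm O(k)}\big\|\Theta_m^{1/2}\big(X_m^{1/2}O-\Theta_m^{-1}D_m\big)\big\|_F^2 .
\end{aligned}\tag{5}
$$

If $X_m\succ0$, let $\Theta_m(X)=D_m(D_mX_mD_m)^{-1/2}D_m$. Since $\Theta_m(X)X_m\Theta_m(X)=D_m^2$, we also have

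$$
\beta_m(X,\Theta)=\operatorname{tr}\big[(\Theta_m-\Theta_m(X))\Theta_m^{-1}(\Theta_m-\Theta_m(X))X_m\big]. \tag{6}
$$

Let $X^\star$ correspond to $G_\infty$, and set $\Theta^\star=\Theta(X^\star)$ and $Z^\star=Z(\Theta^\star)$. Conditions (2) become

$$
Z^\star\succeq0,\qquad Z^\star X^\star=0,\qquad \mathcal D(\Theta^\star)=\mathcal F(X^\star)=\max\mathcal F .
$$

### B.3 The spectral allocation

Choose $\omega>0$ so that the first of the following matrices has trace one:

$$
X^0=\frac2{k+1}(\omega I-g)_+,\qquad Q=(g+\omega I)^{-1}.
$$

**Lemma 1.** *For every fixed $a>0$,*

$$
\#\{i:g_i\le a\omega\}=C\mu_{\rm sc}([2-aw,2])+o(r). \tag{7}
$$

*Moreover, $g_i+\omega\gtrsim\omega(i/r)^{2/3}$ for all $i$, and*

$$
\omega\asymp k/r,\qquad\omega\lesssim\delta^2,\qquad\operatorname{tr}Q\lesssim\delta^2n,\qquad r^2\lesssim\delta^2nk. \tag{8}
$$

*Proof.* By (3), $r\asymp Cw^{3/2}$ and $w^{5/2}\asymp\sqrt\gamma\asymp k\sqrt L/C$. In particular, $w\gtrsim C^{-2/5}$.

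Eigenvalue rigidity (Bloemendal et al., 2014, Theorem 2.10) applies because $\log n\asymp\log C$ and $L\to\infty$. It states that every $\sigma_i^2$ is within $L^{-1/2}C^{-2/3+o(1)}$ of the corresponding Marchenko–Pastur quantile. In the coordinate $x$ given by $\sigma^2=1+1/L+x/\sqrt L$, the Marchenko–Pastur density is the semicircle density divided by $\sigma^2=1+o(1)$. Denoting its decreasing quantiles by $x_i$, we obtain, uniformly in $i$,

$$
\sqrt L\,g_i=(1+o(1))(2-x_i)+o(w).
$$

This proves (7) with $w/\sqrt L$ in place of $\omega$, and it gives $\sqrt L\,g_i+w\gtrsim(i/C)^{2/3}$.

The trace condition reads $\int_0^\omega\#\{i:g_i\le s\}\,ds=(k+1)/2=2C\sqrt{\gamma/L}$. Comparison with (3) gives $\omega=(1+o(1))w/\sqrt L$. The remaining claims follow from $\omega r\asymp Cw^{5/2}/\sqrt L\asymp k$, from $\sum_i(C/i)^{2/3}\lesssim C$, and from $r^2/(nk)\asymp\sqrt{w/L}$. ∎

It follows that $\operatorname{rank}X^0\lesssim r$ and $\|X^0\|\lesssim1/r$. We also have $k/C\lesssim\omega$, $M^{-1/2}\lesssim\delta\omega$ and $1/n\lesssim\delta^2\omega$.

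**The normalization matrices.** By (F2), $\|D_m-I\|\lessapprox\sqrt{k/C}$. Put $\bar d=k^{-1}\mathbb E\operatorname{tr}(\Omega_m\Omega_m^\top/C)^{1/2}$. The inequality $|\sqrt x-(1+x)/2|\le(x-1)^2/2$ gives $|\bar d-1|\lesssim k/C$.

By isotropy, both $\Omega_m^\top(D_m-\bar dI)\Omega_m/n$ and $\Omega_m^\top(D_m^2-I)\Omega_m/n$ have mean zero. For either family, (F4) applies with $b\lessapprox\sqrt{kC}/n$ and $v\lessapprox1/M$. Writing $D$ for the block matrix of the $D_m$, we get

$$
\|\mathcal A(D-\bar dI)\|\lessapprox\delta\omega,\qquad\|\bar P-U\Lambda^2U^\top\|\lessapprox\delta\omega. \tag{9}
$$

In particular, $\|\bar P-I\|=o(1)$.

### B.4 Gaussian coupling and test matrices

Let $R$ be an independent upper-triangular $C\times C$ matrix with positive diagonal and independent entries, distributed as $\sqrt nR_{ij}\sim\mathcal N(0,1)$ for $i<j$ and $nR_{ii}^2\sim\chi^2_{n-i+1}$. By Bartlett's decomposition, $\Gamma=VR$ is standard Gaussian and independent of $\Lambda$. All estimates for $\Gamma$ below are conditional on a spectrum satisfying Lemma 1.

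Let $\hat R=Q^{-1/2}RQ^{1/2}$. Since the diagonal of $Q$ decreases, this conjugation only reduces the variances of the off-diagonal entries. Thus $R$ and $\hat R$ both equal $I+\widetilde O(\delta^2)$. With $\mathcal A_\Gamma(E)=\Gamma^\top E\Gamma/n$, we have

$$
Q^{1/2}\mathcal A(E)Q^{1/2}=\hat R^{-\top}Q^{1/2}\mathcal A_\Gamma(E)Q^{1/2}\hat R^{-1}. \tag{10}
$$

**Lemma 2.** *Fix a symmetric $N$ with $\|N\|\le1$ and rank at most $\ell\ge1$. Put $\alpha=1+\sqrt{\ell/(k\omega)}$, and define a block matrix by*

$$
E_m=\frac{\Gamma_mN\Gamma_m^\top-(\operatorname{tr}N)I}{k+1}.
$$

*Then $\|E\|\lessapprox1+\sqrt{\ell/k}$, $\|E\|_F^2\lessapprox n\ell/k$, and*

$$
\pm\big(\mathcal A_\Gamma(E)-N\big)\preceq\widetilde O(\delta)\,(N^2+\alpha Q^{-1}).
$$

*The constants and the failure probability do not depend on $N$ or $\ell$.*

*Proof.* The first two bounds follow from (F2), applied to whole blocks and to pairs of rows, respectively. The Wishart identity

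$$
\mathbb E[\Gamma_m^\top\Gamma_mN\Gamma_m^\top\Gamma_m]=k(k+1)N+k(\operatorname{tr}N)I
$$

gives $\mathbb E\mathcal A_\Gamma(E)=N$.

For a unit vector $u$, split $\Gamma_m=zu^\top+\Gamma'$, where $z=\Gamma_mu$ and $\Gamma'$ are independent. Then

$$
(k+1)E_m=\big(\Gamma'N\Gamma'^\top-\mathbb E\,\Gamma'N\Gamma'^\top\big)+z(\Gamma'Nu)^\top+(\Gamma'Nu)z^\top+(u^\top Nu)(zz^\top-I).
$$

Applied to $z$, the first term has mean squared length $O(k^2\ell)$, and each other term has mean squared length $O(k^3|Nu|^2)$. Hence $\mathbb E[\Gamma_m^\top E_m^2\Gamma_m]\preceq O(1)(\ell I+kN^2)$.

Let $J=(N^2+\alpha Q^{-1})^{-1}\preceq Q/\alpha$. By (F2) and (8),

$$
\|\Gamma_mJ\Gamma_m^\top\|\lessapprox(\operatorname{tr}Q+k/\omega)/\alpha\lesssim\delta^2n/\alpha .
$$

Apply (F4) to the summands $J^{1/2}\Gamma_m^\top E_m\Gamma_mJ^{1/2}/n$. We can take $b\lessapprox\delta^2$ and

$$
v\lessapprox\frac{\delta^2}\alpha\Big\|J^{1/2}\Big(\frac\ell kI+N^2\Big)J^{1/2}\Big\|\le\frac{\delta^2}\alpha\Big(\frac\ell{k\omega\alpha}+1\Big)\le\delta^2 .\qquad∎
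$$

## Appendix C. Stability of the spectral allocation

### C.1 Matching certificates

**Lemma 3.** *The matrix $X^1=RX^0R^\top$ satisfies $X^1_m=I+\widetilde O(\sqrt\omega)$. There is a block matrix $\Theta^0=\Theta(X^1)+\widetilde O(\omega)$ such that $Z^0=Z(\Theta^0)$ satisfies*

$$
Z^0\succeq\tfrac12(g-\omega I)_+,\qquad\big\|Q^{1/2}\big(Z^0-(g-\omega I)_+\big)Q^{1/2}\big\|\lesssim\eta, \tag{11}
$$

*and $\mathcal D(\Theta^0)-\mathcal F(X^1)\lesssim\eta\omega$.*

*Proof.* Apply Lemma 2 to $N=(I-g/\omega)_+$, and call the resulting block matrix $E^0$. Here $\ell\lesssim r$ and $\alpha\lesssim1/\omega$. Since $\operatorname{tr}X^0=1$,

$$
X^1_m=\Gamma_mX^0\Gamma_m^\top=I+2\omega E^0_m,\qquad\|\omega E^0\|\lessapprox\sqrt\omega .
$$

The power series of the inverse square root gives $\Theta(X^1)=D-\omega E^0+\widetilde O(\omega)$. Define

$$
\Theta^0=(1+\omega-\eta\omega)I-\omega E^0+(D-\bar dI).
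$$

This matrix is within $\widetilde O(\omega)$ of $\Theta(X^1)$ and equals $I+o(1)$. By Lemma 2, (9) and (10),

$$
Z^0=(g-\omega I)_++\eta\omega I+\Xi,\qquad\pm\Xi\preceq\widetilde O(\delta)Q^{-1}.
$$

Since $\omega I\preceq Q^{-1}\preceq(g-\omega I)_++2\omega I$ and $\widetilde O(\delta)=o(\eta)$, this proves (11).

Because $R$ is upper triangular, $X^1$ is supported on the coordinates with $g_i<\omega$. Its trace is $1+o(1)$, so $\langle Z^0,X^1\rangle\lesssim\eta\omega$. By (6), $n^{-1}\sum_m\beta_m(X^1,\Theta^0)\lessapprox\omega^2=o(\eta\omega)$. Now apply (4). ∎

### C.2 All near-maximizers are close to the allocation

Call $X\succeq0$ a *near-maximizer* if $\mathcal F(X)\ge\max\mathcal F-\eta\omega$. Let $\hat X$ be obtained from $X$ by reducing all eigenvalues above $3/k$ to $3/k$.

**Lemma 4.** *Simultaneously for all near-maximizers,*

$$
\|\hat X-X^0\|_F=o(r^{-1/2}),\qquad\|X-X^0\|_*=o(1).
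$$

*Proof.*

*1. Consequences of the gap.* By Lemma 3 and (4),

$$
\langle(g-\omega I)_+,X\rangle+\frac1n\sum_m\beta_m\lesssim\eta\omega,\qquad\text{where }\beta_m=\beta_m(X,\Theta^0).
$$

By (5), $X_m=(F_m+\Delta_m)(F_m+\Delta_m)^\top$ with $F_m=(\Theta^0_m)^{-1}D_m$ and $\|\Delta_m\|_F^2\lesssim\beta_m$. Also $F_mF_m^\top=X^1_m+\widetilde O(\omega)$. Expanding the product shows that, for every block matrix $E$,

$$
|\langle\mathcal A(E),X-X^1\rangle|\lesssim\sqrt{\eta\omega/n}\,\|E\|_F+\eta\omega\|E\|. \tag{12}
$$

Taking $E=I$ gives $\operatorname{tr}X=1+o(1)$, and hence $\langle Q^{-1},X\rangle\lesssim\omega$.

We also have $X_m\preceq3I+2\Delta_m\Delta_m^\top$. Let $X'$ be the spectral part of $X$ with eigenvalues above $3/k$, and let $j$ be its rank. The matrix $X'_m\preceq X_m$ has rank at most $j$, so $\operatorname{tr}X'_m\le3j+O(\beta_m)$. Summing over $m$ and dividing by $n$ gives

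$$
\operatorname{tr}(X-\hat X)=\operatorname{tr}X'-3j/k\lesssim\eta\omega. \tag{13}
$$

Thus (12) also holds with $\hat X$ in place of $X$.

Put $H=R^{-1}\hat XR^{-\top}$ and $K=H-X^0$. Then

$$
\|K\|\lesssim1/k,\qquad\|K\|_*\lesssim1,\qquad\langle Q^{-1},H+X^0\rangle\lesssim\omega,
$$

and $|\langle\mathcal A_\Gamma(E),K\rangle|$ is bounded by the right side of (12). Set $f=\|K\|_F$ and $\kappa=\delta^{1/10}$. We assume $f\ge\kappa r^{-1/2}$ and derive a contradiction.

*2. A projection that detects $K$.* Since $\sum_{j\le C}1/j\le1+\log C$, there are $\ell\ge1$ and $\xi>0$ with $\ell\xi^2\ge f^2/(2+2\log C)$ such that $K$ has $\ell$ eigenvalues of one sign and of magnitude at least $\xi$. Let $N_0$ project onto the corresponding eigenvectors, and put $s=\ell\xi$. Then $s\le|\langle N_0,K\rangle|\lesssim1$ and $\xi\lesssim1/k$. Consequently,

$$
\sqrt\ell f\lessapprox s,\qquad\ell\lessapprox\kappa^{-2}s^2r,\qquad\xi\gtrapprox\kappa^2/r,\qquad s\gtrapprox kf^2\gtrsim\kappa^2\omega. \tag{14}
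$$

With $\alpha$ as in Lemma 2, it follows that $\alpha\omega\asymp\omega+\sqrt{\ell/r}\lessapprox\kappa^{-2}s$.

*3. Reduction to a small net.* Let $p=\min\{C,\lceil r(\kappa^5s)^{-3/2}\rceil\}$, and let $J$ project onto the coordinates after $p$. Then $JX^0=0$, so $JN_0=JHK^{-1}N_0$, with the inverse taken on the range of $N_0$. Using $H=K+X^0$, we obtain

$$
\|JN_0\|_F^2\le\operatorname{tr}(JH)\,\|N_0K^{-1}HK^{-1}N_0\|\le\operatorname{tr}(JH)\Big(\frac1\xi+\frac{\|X^0\|}{\xi^2}\Big).
$$

Either $J=0$, or Lemma 1 gives $\operatorname{tr}(JH)\lesssim(r/p)^{2/3}\le\kappa^5s$. By (14),

$$
\|JN_0\|_F^2\lessapprox\kappa^3\ell,\qquad p\ell\lessapprox\kappa^{-10}r^2 .
$$

For each pair $(p,\ell)$, fix in advance a Frobenius $1/C$-net of the symmetric matrices that have norm at most one, rank at most $\ell$, and support on the first $p$ coordinates. The net has log-cardinality $O(p\ell\log C)$. Approximating $(I-J)N_0(I-J)$ gives an element $N$ with $\|N-N_0\|_F\lesssim\kappa\sqrt\ell$. Hence $|\langle N,K\rangle|\ge s/2$.

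*4. Isoperimetry.* For each fixed net element $N$, consider the matrices $\Gamma'$ that satisfy $\|\Gamma'\|\le2\sqrt n$ and the conclusions of Lemma 2. They form a set of Gaussian measure at least $1/2$. By (F1) and a union bound, simultaneously for all elements of all the nets, there is such a $\Gamma'$ with $\|\Gamma-\Gamma'\|_F^2\lessapprox p\ell$.

Let $E$ be the block matrix of Lemma 2 built from $N$ and this $\Gamma'$. Using $\|\Gamma\|\le2\sqrt n$, $p\le C$ and (8), we get

$$
\|\mathcal A_\Gamma(E)-\mathcal A_{\Gamma'}(E)\|_F\lessapprox\Big(1+\sqrt{\ell/k}\Big)\sqrt{p\ell/n}=\sqrt\ell\Big(\sqrt{\frac pn}+\sqrt{\frac{p\ell}{nk}}\Big)\lessapprox\delta\kappa^{-5}\sqrt\ell .
$$

Next, (14) gives $\langle N^2,H+X^0\rangle\le\sqrt\ell f+O(\ell/r)\lessapprox\kappa^{-2}s$. Lemma 2 therefore yields

$$
|\langle\mathcal A_{\Gamma'}(E)-N,K\rangle|\lessapprox\delta\,\langle N^2+\alpha Q^{-1},H+X^0\rangle\lessapprox\delta\kappa^{-2}s .
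$$

Finally, (12) gives $|\langle\mathcal A_\Gamma(E),K\rangle|\lessapprox\sqrt\eta\,\alpha\omega\lessapprox\sqrt\eta\,\kappa^{-2}s$. Combining these three estimates,

$$
\frac s2\le|\langle N,K\rangle|\lessapprox\big(\delta\kappa^{-5}+\sqrt\eta\,\kappa^{-2}\big)s\lesssim\delta^{1/20}s,
$$

which is impossible for large $C$. Thus $f<\kappa r^{-1/2}$. Since $R=I+o(1)$ and $\|X^0\|_F\lesssim r^{-1/2}$, the first claim follows.

*5. Nuclear norm.* The support of $X^0$ has dimension $O(r)$. By the first claim and (13), the compression of $X-X^0$ to it has nuclear norm $o(1)$. The complementary diagonal block of $X$ then has trace $o(1)$. Since $X\succeq0$, the off-diagonal blocks also have nuclear norm $o(1)$. ∎

## Appendix D. The exact rank

### D.1 The optimal dual variables are bounded

**Lemma 5.** $\|\Theta^\star\|\lesssim1$.

*Proof.* Let $W_\star\in\mathbb R^{C\times C}$ maximize $\Phi$. It suffices to show that $|u^\top B_mW_\star|\gtrsim1$ for every $m$ and every unit $u\in\mathbb R^k$.

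Fix $m$ and $u$. Let $\Phi_u$ be $\Phi$ with $B_m$ replaced by $B'=(I-uu^\top)B_m$, and put

$$
h(u)=\frac n2\big(\max\Phi-\max\Phi_u\big).
$$

The triangle inequality for the nuclear norm gives $h(u)\le|u^\top B_mW_\star|$.

Condition on $B'$ and on the other clients, and choose a maximizer $W_u$ of $\Phi_u$ measurably. The vector $z=B_m^\top u$ is then uniform on the sphere of radius $\sqrt C$ in the orthogonal complement of the rows of $B'$. Let $J$ project onto the orthogonal complement of the rows of $B'W_u$. The nuclear norm of a matrix is at least the sum of the nuclear norms of its diagonal blocks, so

$$
\|B_mW_u\|_*\ge\|B'W_u\|_*+|z^\top W_uJ|,\qquad\text{and hence}\qquad h(u)\ge|z^\top W_uJ|.
$$

Call $W_u$ *spread* if it has at least $cr$ singular values of size at least $c/\sqrt r$, where $c>0$ is a small constant. This property is determined by the conditioning. The two orthogonal complements remove at most $2k=o(r)$ dimensions. For a spread $W_u$, the quantity $|z^\top W_uJ|$ is therefore at least $c/\sqrt r$ times the length of the projection of $z$ onto a fixed subspace of dimension at least $cr/2$. By concentration on the sphere, there is $c'\in(0,1)$ such that

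$$
\mathbb P\big(W_u\text{ is spread and }h(u)<c'\big)\le e^{-c'r}.
$$

On the other hand, if $h(u)<1$, then $\Phi(W_u)\ge\Phi_u(W_u)\ge\max\Phi-2/n$. Since $1/n=o(\eta\omega)$, the matrix $W_u$ corresponds to a near-maximizer. On the event of Lemma 4, it is spread by (7) with $a=1/2$.

Take a union bound over all clients and a $C^{-2}$-net of the unit sphere of $\mathbb R^k$. There are $\exp(O(k\log C))$ choices, whereas $r/k\gtrsim\delta^{-2}$. Thus $h\ge c'$ on all these nets. Every maximizer of $\Phi_u$ has Frobenius norm at most $2\sqrt C$, because its value is nonnegative. Hence $h$ is $O(C)$-Lipschitz, and $h\ge c'/2$ everywhere. ∎

Put $E^\star=\Theta^\star-\Theta^0$. Since $Z^0\succeq0$, (4) gives $\mathcal D(\Theta^\star)=\max\mathcal F\le\mathcal D(\Theta^0)$. Lemma 3 and (4) now yield

$$
\langle Z^\star,X^1\rangle+\frac1n\sum_m\beta_m(X^1,\Theta^\star)\lesssim\eta\omega .
$$

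By (6) and Lemma 5, this implies $\|E^\star\|_F^2\lesssim\eta\omega n$. Also,

$$
\frac1n\sum_m\langle E^\star_m,X^1_m\rangle=\langle Z^0-Z^\star,X^1\rangle=O(\eta\omega).
$$

Since $X^1_m=I+\widetilde O(\sqrt\omega)$, Cauchy–Schwarz bounds the trace of $E^\star$. We conclude that $E=E^\star$ satisfies

$$
\|E\|\lesssim1,\qquad\|E\|_F^2\lesssim\eta\omega n,\qquad|\operatorname{tr}E|\lessapprox\sqrt\eta\,\omega n. \tag{15}
$$

### D.2 Such perturbations move few eigenvalues

**Lemma 6.** *Fix $a>0$. Simultaneously for all block matrices $E$ satisfying (15), the matrix $Q^{1/2}\mathcal A(E)Q^{1/2}$ has $o(r)$ eigenvalues above $a$.*

*Proof.* By (10), it suffices to treat $\mathcal A_\Gamma$. Since $|\operatorname{tr}E|\,\|Q\|/n=o(1)$, it suffices in turn to treat

$$
\Xi(E)=\frac1nQ^{1/2}\big(\Gamma^\top E\Gamma-(\operatorname{tr}E)I\big)Q^{1/2}.
$$

Expand the eigenvalues of $E$ in binary. Up to an error of norm $C^{-10}$, this writes $E$ as a sum of $O(\log C)$ terms $\pm eJ$, where $J$ is a block projection of some rank $s$. Each term satisfies $0<e\lesssim1$ and $e^2s\le\|E\|_F^2$. Since $s\le n$,

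$$
e\sqrt s\lesssim\sqrt{\eta\omega n},\qquad es\lesssim n\sqrt{\eta\omega}.
$$

A block projection of rank $s$ is specified by $s$ choices of a client and a unit vector in $\mathbb R^k$. These projections therefore have a $C^{-10}$-net of log-cardinality $O(sk\log C)$. Both approximations change $\Xi$ by $o(1)$ in norm, because $\|Q\|\le1/\omega\lesssim C$.

For fixed $J$, (F3) and Markov's inequality show that the matrices $\Gamma'$ with

$$
\|Q^{1/2}(\Gamma'^\top J\Gamma'-sI)Q^{1/2}\|\lesssim\delta\sqrt{sn/\omega}+\delta^2n
$$

have Gaussian measure at least $1/2$. They also satisfy $\|J\Gamma'Q^{1/2}\|\lesssim\sqrt{s/\omega}+\delta\sqrt n$. By (F1), simultaneously for all net elements, we can write $\Gamma=\Gamma'+\Delta$ with such a $\Gamma'$ and with $\|\Delta\|_F^2\lessapprox sk$.

Split $\Xi(eJ)=\Xi_0+\Xi_1+\Xi_2$ according to the degree in $\Delta$. Using $k/\omega\asymp r$ and $k\lesssim r$, we obtain

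$$
\begin{aligned}
\|\Xi_0\|&\lesssim\frac en\Big(\delta\sqrt{sn/\omega}+\delta^2n\Big)\lesssim\delta,\\
\|\Xi_1\|_F&\lessapprox\frac en\Big(\sqrt{s/\omega}+\delta\sqrt n\Big)\sqrt{sk/\omega}\lesssim\sqrt{\eta r},\\
\|\Xi_2\|_*&\lessapprox\frac{esk}{n\omega}\lesssim\sqrt{\eta\omega}\,r .
\end{aligned}
$$

After summing the $O(\log C)$ terms, $\Xi(E)$ is a sum of three symmetric matrices: one of norm $o(1)$, one of squared Frobenius norm $o(r)$, and one of nuclear norm $o(r)$. Each has $o(r)$ eigenvalues above any fixed positive level. Weyl's inequalities give the claim. ∎

### D.3 Proof of Theorem 2

Fix $a\in(0,1)$, and note that $\operatorname{rank}W_\infty=\operatorname{rank}X^\star=\operatorname{rank}\hat X^\star$.

**Lower bound.** Every coordinate with $g_i\le(1-a)\omega$ has $X^0_{ii}\gtrsim a/r$. Lemma 4 and the Eckart–Young theorem give

$$
\operatorname{rank}X^\star\ge\#\{i:g_i\le(1-a)\omega\}-o(r).
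$$

**Upper bound.** Let $\mathcal V$ be the span of the coordinates with $g_i>(1+a)\omega$. By (11), every nonzero $x\in\mathcal V$ satisfies $x^\top Z^0x>(a/4)\,x^\top Q^{-1}x$. If also $Z^\star x=0$, then $x^\top\mathcal A(E^\star)x=x^\top Z^0x$. Lemma 6 therefore gives $\dim(\mathcal V\cap\ker Z^\star)=o(r)$. Since the range of $X^\star$ lies in $\ker Z^\star$,

$$
\operatorname{rank}X^\star\le\#\{i:g_i\le(1+a)\omega\}+o(r).
$$

By (7), both counts equal $(1+O(a)+o(1))r$. Letting $a\downarrow0$ proves that the rank is $(1+o(1))C\rho(\gamma)$.

**The constant.** As $w\to0$, the equations (3) become

$$
2\sqrt\gamma=(1+o(1))\frac4{15\pi}w^{5/2},\qquad\rho(\gamma)=(1+o(1))\frac2{3\pi}w^{3/2}.
$$

Eliminating $w$ gives $\rho(\gamma)=(1+o(1))\frac2{3\pi}\big(\frac{15\pi}2\big)^{3/5}\gamma^{3/10}$. Substituting the definition of $\gamma$ proves (i).

**The limiting matrix.** Since $\Lambda=I+o(1)$, Lemma 4 gives

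$$
\big\|G_\infty/\operatorname{tr}G_\infty-UX^0U^\top\big\|_*=o(1).
$$

Put $\vartheta'=\sigma_1^2-\omega$, $K_1=U\Lambda^2U^\top-\vartheta'I$ and $K_2=\bar P-\vartheta'I$. Because $\sigma_1^2-\sigma_i^2=(1+o(1))g_i$, the count (7) gives

$$
\Big\|UX^0U^\top-\frac2{k+1}(K_1)_+\Big\|_*=o(1).
$$

By (9), $\|K_1-K_2\|=o(\omega)$, so both positive parts have rank $O(r)$. Projection onto the positive-semidefinite cone is firmly nonexpansive. Thus $\Delta=(K_1)_+-(K_2)_+$ satisfies

$$
\|\Delta\|_*^2\lesssim r\|\Delta\|_F^2\le r\langle\Delta,K_1-K_2\rangle\le o(r\omega)\|\Delta\|_* ,
$$

and $\|\Delta\|_*=o(k)$. In particular, $\operatorname{tr}(K_2)_+=(1+o(1))(k+1)/2$.

Finally, the matrices $(\bar P-\vartheta I)_+$ and $(\bar P-\vartheta'I)_+$ are ordered, so their nuclear distance is the difference of their traces, which is $o(k)$. This proves (ii). None of the events used above depends on $W_0$ or on the width $P$. ∎
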